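# The price of local information for MCMC in discrete spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An informed Metropolis–Hastings proposal sees the target only near the current state. We ask how much it can lose against the best sampler that uses the same moves but is designed with complete knowledge of the target. Let $\tau$ be the smallest relaxation time of such a reversible sampler. For every target on binary vectors or on permutations, the locally-balanced proposal with Barker weights estimates bounded functions with asymptotic variance $O(\tau^3)$, whatever the dimension. The exponent cannot be improved by any proposal that inspects a ball of fixed radius. On the $n$-dimensional hypercube the minimax variance has order $\min\{\tau^3,n\tau\}$, and we also determine the minimax convergence rate from a warm start. Up to bounded factors, Barker's is the only pointwise weight function with a dimension-free guarantee of this kind. Finally, on the hypercube, removing the accept/reject step lowers the minimax exponent from three to two.

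## 1 Introduction

Markov chain Monte Carlo (MCMC) algorithms on discrete spaces usually explore a target distribution $\pi$ through small modifications of the current state, such as flipping a bit or exchanging two labels. Once these moves are fixed, one has to decide how often to attempt each of them. Random walk Metropolis–Hastings (MH) draws uniformly from the neighbourhood $N(x)$ of the current state $x$. The pointwise informed proposals of Zanella (2020) instead draw from

$$
Q_g(x,y)\propto g\left(\frac{\pi(y)}{\pi(x)}\right),\qquad y\in N(x). \tag{1}
$$

Under a regularity condition, Zanella showed that the locally-balanced choices, those with $g(t)=t\,g(1/t)$, are asymptotically optimal within this class. For independent binary components he singled out the function $g(t)=t/(1+t)$ of Barker (1965).

### 1.1 Local versus complete information

Later guarantees for informed MH also rely on structure in the target. Vogrinc et al. (2023) optimize the balancing function for continuous product targets. Zhou et al. (2022) and Chang and Zhou (2024) obtain dimension-free convergence for suitably clipped weights when the target is sharply unimodal, either globally or on a set of high probability. They also show that unclipped informed proposals can be far slower than the random walk.

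A separate literature, starting with Boyd et al. (2004), optimizes over all reversible chains with a given set of moves; see Roch (2005) and Olesker-Taylor and Zanetti (2024). The resulting fastest mixing chain solves a semidefinite program as large as the state space. It is not a practical sampler, but it shows what the moves are capable of. The standard comparison between this chain and a local rule loses a factor equal to the neighbourhood size; see Roch (2005, Proposition 3), and Pozza and Zanella (2024) for a related bound. In high dimensions, this is exactly the factor that informed proposals are meant to remove.

### 1.2 Informed proposals against the best local sampler

We consider the following question. *Suppose we know only that some sampler with the given moves is fast. Must an informed proposal be fast too, and which one?*

We answer it for the hypercube and the symmetric group, the spaces of the three running examples in Zanella (2020). Barker's proposal is always within a cube of the best relaxation time, and no proposal of bounded range has a better worst case. To our knowledge, this is the first dimension-free comparison of the two kinds of sampler that holds for all targets. In particular, it gives Barker's function an optimality property that requires no independence, smoothness or unimodality.

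### 1.3 Paper structure

Section 2 defines the benchmarks and explains the exponent heuristically. Section 3 gives the upper bounds. Section 4 gives matching lower bounds and characterizes the functions $g$ that admit a dimension-free guarantee. Section 5 treats rejection-free samplers, and Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Benchmarks for local samplers

Throughout, $\mathcal X$ is either $\{0,1\}^n$, where $N(x)$ consists of the single flips of $x$, or the set $\mathcal S_n$ of permutations, where $N(\rho)=\{\rho\circ(i,j):i\ne j\}$. A *target* is any probability distribution on $\mathcal X$ whose support is connected under these moves and has at least two points. Kernels are defined on the support. A kernel $P$ is *local* if $P(x,y)=0$ for $y\notin N(x)\cup\{x\}$.

### 2.1 Background on efficiency measures

For an edge $e=\{x,y\}$ between neighbours in the support, write $\nabla_ef=|f(x)-f(y)|$. A local $\pi$-reversible kernel has Dirichlet form and spectral gap

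$$
\mathcal E_P(f)=\sum_{e=\{x,y\}}\pi(x)P(x,y)(\nabla_ef)^2,\qquad \operatorname{Gap}(P)=\min_{f\text{ non-constant}}\frac{\mathcal E_P(f)}{\operatorname{var}_\pi(f)}.
$$

By the spectral theorem, the asymptotic variance of the ergodic averages of $h$ is

$$
\operatorname{var}_\pi(h,P)=2\sup_f\frac{\operatorname{cov}_\pi(h,f)^2}{\mathcal E_P(f)}-\operatorname{var}_\pi(h), \tag{2}
$$

with $0/0=0$. Our main efficiency measure is

$$
V(P)=\sup_{0\le h\le 1}\operatorname{var}_\pi(h,P),
$$

which covers the estimation of every probability under $\pi$. We also consider convergence in total variation from an *$M$-warm* distribution $\mu$, meaning that $\mu\le M\pi$. We write $\bar P=(I+P)/2$ for the lazy version of $P$.

### 2.2 The best local sampler

**Definition 1.** The *optimal relaxation time* $\tau_\pi$ is the minimum of $1/\operatorname{Gap}(P)$ over local $\pi$-reversible kernels. The *optimal decorrelation time* $T_\pi$ is the least integer $T$ for which there are random variables $X_0,\dots,X_T$, each with law $\pi$, such that $X_{s+1}\in N(X_s)\cup\{X_s\}$ and

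$$
\Pr(X_0\in A,\ X_T\notin A)\ge\tfrac12\,\pi(A)\pi(A^c)\qquad\text{for all }A\subseteq\mathcal X. \tag{3}
$$

Condition (3) says that $\mathbb 1_A(X_0)$ and $\mathbb 1_A(X_T)$ have correlation at most $1/2$. The lazy version of the optimal reversible kernel achieves this in $\lceil2\tau_\pi\rceil$ steps. Since $\tau_\pi\ge1/2$, we get

$$
T_\pi\le4\tau_\pi. \tag{4}
$$

The second benchmark requires neither reversibility nor the Markov property. For example, consider any Markov chain on an extended space whose $\mathcal X$-component moves locally and has stationary law $\pi$. At its mixing time $T$ with tolerance $1/4$, the laws of $X_T$ given $X_0\in A$ and given $X_0\notin A$ are within $1/2$ in total variation, which implies (3). Thus $T_\pi$ is also at most the mixing time of every local non-reversible or lifted sampler.

### 2.3 Heuristics: why a cube

The effective number of moves among which Barker's proposal chooses at $x$ is, up to a factor of two,

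$$
W(x)=\sum_{y\in N(x)}1\wedge\frac{\pi(y)}{\pi(x)}.
$$

If $T$ flips suffice to decorrelate, then only $O(T)$ coordinates are effectively uncertain, and $\mathbb E_\pi[W]=O(T)$. Also, a set of states separating two halves of the space must have probability at least of order $1/T$.

In the worst case $W$ is concentrated on such a bottleneck, where it has order $T^2$, and only one of these $T^2$ moves leads across. A sampler that cannot recognize this move crosses once every $T^3$ iterations. We show that nothing worse can happen, and that the crossing move can indeed be hidden.

## 3 Dimension-free bounds for Barker's proposal

Let $g:[0,\infty)\to[0,\infty)$ be continuous, and positive on $(0,\infty)$. Let $P_g$ be the MH kernel with proposal (1), and define

$$
\kappa(g)=\frac{\sup_{t>0}\,g(t)/(1\wedge t)}{\inf_{t>0}\,g(t)/(1\wedge t)}.
$$

Barker's function has $\kappa=2$ and $1\wedge t$ has $\kappa=1$. The functions $1$, $t$, $\sqrt t$ and $1\vee t$ have $\kappa=\infty$.

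### 3.1 Binary spaces

**Theorem 1.** *Let $\kappa=\kappa(g)<\infty$. For every $n$ and every target $\pi$ on $\{0,1\}^n$,*

$$
V(P_g)\le\kappa\min\left\{32\,T_\pi^3,\ \tfrac12\,n\tau_\pi\right\}.
$$

*Moreover, for every $M$-warm $\mu$ and every integer $t\ge1$,*

$$
\|\mu\bar P_g^{\,t}-\pi\|_{TV}\le\frac{64\,\kappa M\,T_\pi^3}{t}.
$$

By (4), the terms $T_\pi^3$ are $O(\tau_\pi^3)$. In particular, suppose that a sequence of targets admits some single-flip sampler with bounded relaxation time or bounded mixing time. Then Barker's proposal estimates all probabilities with bounded asymptotic variance. It needs no tuning, and the fast sampler need not be known or computable.

### 3.2 Permutations

On $\mathcal S_n$, a set of $T$ uncertain labels allows order $T^2$ transpositions, so the heuristic of Section 2.3 suggests a fourth power. Against the reversible benchmark the cube nevertheless persists, because these additional moves cannot concentrate on a bottleneck.

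**Theorem 2.** *Let $\kappa=\kappa(g)<\infty$. For every $n$, every target $\pi$ on $\mathcal S_n$, every $M$-warm $\mu$ and every integer $t\ge1$,*

$$
V(P_g)\le384\,\kappa\,\tau_\pi^3,\qquad \|\mu\bar P_g^{\,t}-\pi\|_{TV}\le\frac{768\,\kappa M\,\tau_\pi^3}{t}.
$$

## 4 Minimax optimality of Barker's proposal

### 4.1 Proposals of finite range

One might hope to improve on (1) by combining the neighbouring probabilities differently, or by looking several moves ahead. The next definition allows both.

**Definition 2.** A rule assigning to each target $\pi$ non-negative numbers $Q^\pi(x,y)$, for $y\in N(x)$, has *range $r$* if $Q^\pi(x,\cdot)=Q^{\pi'}(x,\cdot)$ whenever $\pi$ and $\pi'$ agree on all states within $r$ moves of $x$. A *range-$r$ sampler* assigns to each target a local $\pi$-invariant kernel $P^\pi$ with

$$
P^\pi(x,y)\le Q^\pi(x,y),\qquad y\in N(x),
$$

where $Q$ is a range-$r$ rule satisfying $\sum_yQ^\pi(x,y)\le1$.

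Pointwise informed MH has range one, with or without clipping. The definition lets the proposal use the normalizing constant of $\pi$, and lets the acceptance step use the whole target.

**Theorem 3.** *For every integer $r\ge1$ there are $c_r,C_r>0$ such that the following hold for every range-$r$ sampler and every $\tau\ge C_r$, both on hypercubes and on permutations.*

*(a) If the sampler is reversible, then for every $n\ge C_r$ there is a strictly positive target with $\tau_\pi\le\tau$ and*

$$
V(P^\pi)\ge c_r\min\{\tau^3,n\tau\}.
$$

*(b) For every $M\ge2$ and every integer $t\ge1$ there are an $n$, a strictly positive target with $\tau_\pi\le\tau$, and an $M$-warm $\mu$ such that*

$$
\|\mu(P^\pi)^t-\pi\|_{TV}\ge c_r\min\left\{1,\frac{M\tau^3}{t}\right\}.
$$

On $\{0,1\}^n$, Theorems 1 and 3 give, for all $n,\tau\ge C_r$,

$$
\inf_{\substack{\text{reversible}\\ \text{range-}r\text{ samplers}}}\ \sup_{\pi:\,\tau_\pi\le\tau}V(P^\pi)\ \asymp\ \min\{\tau^3,n\tau\},
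$$

with constants depending only on $r$. Barker's proposal attains this order. It also attains the minimax order $\tau^3$ on $\mathcal S_n$ when $n\ge\tau^2$. On both spaces, its warm-start bound is the best possible dimension-free bound jointly in $\tau$, $M$ and $t$.

Part (b) shows that the polynomial decay in Theorems 1 and 2 is unavoidable. No sampler of finite range has a spectral gap bounded below in terms of $\tau_\pi$ alone.

### 4.2 Which weight functions are dimension-free

**Theorem 4.** *There is a family of targets on hypercubes, each with independent components and $\tau_\pi\le2592$, over which $V(P_g)$ is unbounded for every $g$ with $\kappa(g)=\infty$.*

Together with Theorem 1, this gives a dichotomy. If $g$ is within constant factors of Barker's function, it attains the minimax rate. Otherwise $V(P_g)$ is unbounded even when $\tau_\pi$ is bounded. In particular, local balance alone is not enough, since $\sqrt t$ and $1\vee t$ fall in the second case.

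## 5 Removing the accept/reject step

A locally-balanced proposal can also be used without rejections, by weighting each visited state with a holding time (Power and Goldman, 2019; Zhou and Smith, 2022; Livingstone et al., 2025). Consider an irreducible $\pi$-reversible jump process with rates $R(x,y)$, for $y\in N(x)$, and total rate $Z(x)=\sum_yR(x,y)$. Each jump requires one evaluation of the local rule, so the analogue of (2) is the asymptotic variance per jump,

$$
\operatorname{var}^{J}_\pi(h,R)=2\,\mathbb E_\pi[Z]\,\sup_f\frac{\operatorname{cov}_\pi(h,f)^2}{\mathcal E_R(f)}. \tag{5}
$$

Barker's function gives the rates $R_B(x,y)=\pi(y)/(\pi(x)+\pi(y))$. This is heat-bath dynamics simulated in the rejection-free manner of Bortz et al. (1975).

**Theorem 5.** *The following hold on hypercubes.*

*(a) For every target and every function $h$, $\ \operatorname{var}^J_\pi(h,R_B)\le8\tau_\pi^2\operatorname{var}_\pi(h)$.*

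*(b) Let $0<\varepsilon\le1/e$ and $L=\log(M/\varepsilon)$. From an $M$-warm start, the process with rates $R_B$ is within $\varepsilon$ of $\pi$ in total variation at time $2\tau_\pi L$. Its expected number of jumps up to that time is at most $(4\tau_\pi L+1)(\tau_\pi+\sqrt{\tau_\pi}\,L)$.*

*(c) For every $r\ge1$ there are $c_r,C_r>0$ with the following property. For every range-$r$ rule producing irreducible reversible rates $R^\pi$, and every $\tau\ge C_r$, there are a target with $\tau_\pi\le\tau$ and a set $U$ such that $\operatorname{var}^J_\pi(\mathbb 1_U,R^\pi)\ge c_r\tau^2$.*

Barker's weights are therefore minimax in this class too, now with exponent two. For small $\varepsilon$, every finite-range MH scheme needs order $\tau^3M/\varepsilon$ iterations in the worst case to reach accuracy $\varepsilon$. The rejection-free version needs only $O(\tau^2\log^2(M/\varepsilon))$ jumps.

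## 6 Discussion and future work

Our results count iterations or jumps. They do not account for the cost of scanning a neighbourhood, which depends on the model and the hardware. They are also worst-case statements, so other balancing functions may be better on particular targets. The lower bounds do not cover samplers with memory, and the targets in Theorem 5(c), unlike those in Theorem 3, give zero probability to some states. It would be interesting to know whether adaptation can lower either exponent.

The geometry of the moves matters. On a complete graph $\tau_\pi\le1$ for every target. Yet if one state has probability $1/2$ and $q$ others share the rest equally, Barker's proposal selects the heavy state with probability $O(1/q)$, so $V(P_g)$ is at least of order $q$. Large cliques of this kind occur among the moves used for record linkage. By Theorem 4, a dimension-free theory covering both cliques and hypercubes would have to go beyond pointwise proposals.

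## A Auxiliary results and proofs

### A.1 Notation and two lemmas

For $e=\{x,y\}$, put $m_e=\pi(x)\wedge\pi(y)$ and $W_e=W(x)\vee W(y)$. Call non-negative edge weights $w$ *feasible* if $\sum_{e\ni x}w_e\le\pi(x)$ for all $x$. These are exactly the weights $\pi(x)P(x,y)$ of local reversible kernels. They satisfy $w_e\le m_e$ and $\sum_ew_e\le1/2$. By Definition 1 there is a feasible $w^*$ with

$$
\operatorname{var}_\pi(f)\le\tau_\pi\sum_ew^*_e(\nabla_ef)^2\qquad\text{for all }f. \tag{6}
$$

Write $F_P(A)=\sum_{x\in A}\pi(x)P(x,A^c)$. If $P$ is $\pi$-invariant, then $F_P(A)=F_P(A^c)$. If $P$ is reversible, taking $f=h=\mathbb 1_A$ in (2) gives

$$
V(P)\ge\frac{2\pi(A)^2\pi(A^c)^2}{F_P(A)}-\pi(A)\pi(A^c). \tag{7}
$$

Finally, let $X,X'$ be independent with law $\pi$, put $G(f)=\mathbb E|f(X)-f(X')|$, and abbreviate $\mathcal E_{P_g}$ to $\mathcal E_g$.

**Lemma 1.** *Let $\kappa=\kappa(g)<\infty$. For every feasible $w$, every $f$ and every $u\ge0$,*

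$$
\sum_{e:\,W_e\le u}w_e(\nabla_ef)^2\le\kappa u\,\mathcal E_g(f),\qquad
\Big(\sum_{e:\,W_e>u}w_e\nabla_ef\Big)^2\le\kappa\,\mathcal E_g(f)\,\mathbb E_\pi[W\mathbb 1(W>u)].
$$

*Proof.* By the definition of $\kappa$, we have $\pi(x)Q_g(x,y)\ge m_e/(\kappa W(x))$. Therefore

$$
\pi(x)P_g(x,y)=\min\{\pi(x)Q_g(x,y),\,\pi(y)Q_g(y,x)\}\ge\frac{w_e}{\kappa W_e},
$$

so $\sum_ew_e(\nabla_ef)^2/W_e\le\kappa\mathcal E_g(f)$. This gives the first inequality. Assigning each edge to an endpoint at which $W_e$ is attained, feasibility gives

$$
\sum_{e:\,W_e>u}w_eW_e\le\mathbb E_\pi[W\mathbb 1(W>u)].
$$

The second inequality follows by Cauchy–Schwarz. ∎

The next lemma is a standard argument for Nash and weak Poincaré inequalities; see Liggett (1991) and Andrieu et al. (2022).

**Lemma 2.** *Suppose that $P$ is $\pi$-reversible and $G(f)^2\le\Lambda\mathcal E_P(f)$ for all $f$. Then $V(P)\le\Lambda/2$, and $\|\mu\bar P^t-\pi\|_{TV}\le\Lambda M/t$ for every $M$-warm $\mu$ and $t\ge1$.*

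*Proof.* If $0\le h\le1$, then

$$
|\operatorname{cov}_\pi(h,f)|=\tfrac12\big|\mathbb E[(h(X)-h(X'))(f(X)-f(X'))]\big|\le G(f)/2,
$$

and (2) gives the first claim.

Let $\psi_i\in[0,M]$ be the density of $\mu\bar P^i$ with respect to $\pi$. Put $v_i=\operatorname{var}_\pi(\psi_i)$ and $\delta_i=\|\mu\bar P^i-\pi\|_{TV}$. Then $v_i\le MG(\psi_i)/2$ and $\delta_i\le G(\psi_i)/2$. Since $\bar P$ has spectrum in $[0,1]$,

$$
v_i-v_{i+1}\ge\tfrac12\mathcal E_P(\psi_i)\ge\frac2\Lambda\max\left\{\frac{v_i^2}{M^2},\ \delta_i^2\right\}.
$$

The first term gives $1/v_{i+1}-1/v_i\ge2/(\Lambda M^2)$ while $v_{i+1}>0$. Hence $v_s\le\Lambda M^2/t$ for $s=\lceil t/2\rceil$. Summing the second term over $s\le i\le t$, and using that $\delta_i$ is non-increasing, gives $v_s\ge t\delta_t^2/\Lambda$. The two bounds on $v_s$ prove the second claim. ∎

### A.2 Proof of Theorem 1

The proof combines two classical obstructions to fast mixing, vertex bottlenecks and the total variance of the coordinates; see Roch (2005, Section 3) and Barboni et al. (2026, Lemma 6.1).

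Let $T=T_\pi$ and take $X_0,\dots,X_T$ as in Definition 1. Since every $X_s$ has law $\pi$, the weights

$$
w_e=\frac1{2T}\sum_{s=0}^{T-1}\Pr(\{X_s,X_{s+1}\}=e)
$$

are feasible. Applying (3) to $A$ and $A^c$ gives $G(\mathbb 1_A)\le2\,\mathbb E|\mathbb 1_A(X_0)-\mathbb 1_A(X_T)|$. Integrating over the level sets of $f$ and using the triangle inequality, we obtain

$$
G(f)\le2\,\mathbb E|f(X_0)-f(X_T)|\le4T\sum_ew_e\nabla_ef. \tag{8}
$$

Let $p_i=\pi(x_i=1)$. The edges in direction $i$ form a matching between $\{x_i=0\}$ and $\{x_i=1\}$, so their weights $m_e$ sum to at most $p_i\wedge(1-p_i)$. Hence

$$
\mathbb E_\pi[W]=2\sum_em_e\le2\sum_ip_i\wedge(1-p_i)\le4\sum_ip_i(1-p_i). \tag{9}
$$

Summing the first inequality in (8) over the coordinate functions gives

$$
2\sum_ip_i(1-p_i)\le2\,\mathbb E\|X_0-X_T\|_1\le2T.
$$

Thus $\mathbb E_\pi[W]\le4T$. Now (8) and Lemma 1 with $u=0$ yield

$$
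G(f)^2\le64\,\kappa\,T^3\,\mathcal E_g(f),
$$

and Lemma 2 gives both bounds involving $T_\pi$.

Finally, $W\le n$. So (6) and Lemma 1 with $u=n$ give $\operatorname{Gap}(P_g)\ge1/(\kappa n\tau_\pi)$. Since $\operatorname{var}_\pi(h)\le1/4$ for $0\le h\le1$, (2) gives $V(P_g)\le\kappa n\tau_\pi/2$. ∎

### A.3 Proof of Theorem 2

Write $\tau=\tau_\pi$.

*Step 1: the tail of $W$.* A transposition changes four of the indicators $\mathbb 1(\rho(i)=j)$. By (6), the variances of these indicators sum to at most $4\tau\sum_ew^*_e\le2\tau$. This sum equals the expected number of positions at which $X$ and $X'$ differ. Hence there is a permutation $o$ such that $d(\rho)=\#\{i:\rho(i)\ne o(i)\}$ satisfies $\mathbb E_\pi[d]\le2\tau$. Since $\nabla_ed\le2$, (6) also gives $\operatorname{var}_\pi(d)\le2\tau$.

Split $W=W_1+W_2$, where $W_1(\rho)$ collects the transpositions of two positions at both of which $\rho$ differs from $o$. Then $W_1\le d^2/2$.

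A term of $W_2(\rho)$ corresponds to some $\rho'=\rho\circ(i,j)$ with $\rho(i)=o(i)$. In that case $\rho'(i)\ne o(i)$ and $\rho'(j)=o(i)$, so the pair $(\rho',i)$ determines $j$ and $\rho$. Each $\rho'$ therefore arises at most $d(\rho')$ times, and

$$
\mathbb E_\pi[W_2]\le\sum_{\rho'}\pi(\rho')d(\rho')\le2\tau.
$$

Suppose that $W>16\tau^2$. Either $W\le2W_2$, or $W\le2W_1\le d^2$. In the second case $d>4\tau\ge2\mathbb E_\pi[d]$, so $W\le4(d-\mathbb E_\pi[d])^2$. It follows that

$$
\mathbb E_\pi[W\mathbb 1(W>16\tau^2)]\le4\tau+8\tau=12\tau. \tag{10}
$$

*Step 2: a truncated form of (6).* Fix $\theta>0$ and let $\phi_s(a)=(a\vee s)\wedge(s+\theta)$. For reals $a,b$ with $|a-b|=v$, consider the function $s\mapsto|\phi_s(a)-\phi_s(b)|$. It has integral $\theta v$, is bounded by $v\wedge\theta$, and vanishes outside an interval of length $v+\theta$. Using Cauchy–Schwarz for the lower bound,

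$$
v-\theta\le\frac{v^2}{v+\theta}\le\frac1{\theta^2}\int(\phi_s(a)-\phi_s(b))^2\,ds\le\min\left\{\frac{v^2}\theta,\ v\right\}.
$$

Apply (6) to $\phi_s\circ f$, write the variance as half the mean squared difference between independent copies, and integrate over $s$. This gives

$$
G(f)-\theta\le2\tau\sum_ew_e^*\min\left\{\frac{(\nabla_ef)^2}\theta,\ \nabla_ef\right\}. \tag{11}
$$

*Step 3: conclusion.* For non-constant $f$, take $\theta=G(f)/2$ in (11). Use the quadratic term on edges with $W_e\le16\tau^2$ and the linear term on the others. By Lemma 1 and (10),

$$
\frac{G(f)}2\le\frac{64\,\kappa\tau^3\mathcal E_g(f)}{G(f)}+2\tau\sqrt{12\,\kappa\tau\,\mathcal E_g(f)}.
$$

One of the two terms on the right is at least $G(f)/4$. In either case $G(f)^2\le768\,\kappa\tau^3\mathcal E_g(f)$, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

We construct targets that look the same from their bottlenecks but require different crossing moves. Arguing from indistinguishable neighbourhoods is a standard device in distributed computing (Linial, 1992).

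**The targets.** Fix $H=2r+3$, integers $k\ge2$ and $K\ge2k^2$, and a real $\lambda\ge1$. Let $\mathcal A$ and $\mathcal B$ be the families of subsets of $\{1,\dots,K\}$ of sizes $k$ and $k-1$. The letters $a$ and $b$ will denote their respective members. Each $b$ lies in $D=K-k+1$ sets $a$, and

$$
k|\mathcal A|=D|\mathcal B|,\qquad D\ge K/2\ge k^2,\qquad|\mathcal B|\ge K.
$$

For a subset $c$ and a *level* $j\in\{0,\dots,H\}$, identify $(c,j)$ with the point of $\{0,1\}^{K+H}$ formed by the indicator vector of $c$, followed by $j$ ones and $H-j$ zeros. For permutations, embed this cube in $\mathcal S_n$, where $n\ge2(K+H)$, by letting coordinate $i$ apply the transposition $(2i-1,2i)$. This embedding preserves distances.

For $z\in\{1,\dots,K\}$, let $S_z$ be the set of states listed below, with weights $\omega_z$.

| State | Condition | Weight |
|---|---|---|
| $(b,0)$ | all $b$ | $1$ |
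| $(a,j)$, $0\le j\le H-3$ | all $a$ | $1$ |
| $(a,H-2)$ | $z\in a$ | $\lambda k$ |
| $(a,H-2)$ and $(a,H-1)$ | $z\notin a$ | $1$ |
| $(a,H)$ | all $a$ | $\lambda$ |
| $(b,H)$ | all $b$ | $D/k$ |

Thus a column rises from each $(a,0)$. If $z\notin a$, the column reaches level $H$. If $z\in a$, it ends in a heavy state, which we call a *trap*.

Give each state at distance $i\ge1$ from $S_z$ the weight $\eta^i$, where $0\le\eta\le1/(4|\mathcal X|)$. These states have total weight at most one. Let $\Omega$ be the sum of all weights and put $\pi_z=\omega_z/\Omega$. Permutations of $\{1,\dots,K\}$ induce automorphisms of $\mathcal X$, so $\Omega$ does not depend on $z$. Finally, define

$$
U_z=\{(a,j):z\in a,\ j\le H-2\}\cup\{(b,0):z\in b\}.
$$

The only edges between $S_z\setminus U_z$ and $U_z$ join $(b,0)$ to $(b\cup\{z\},0)$, for $z\notin b$. We call them *crossing edges*.

**Lemma 3.** *There is a constant $B_r$, depending only on $r$, such that $\tau_{\pi_z}\le B_r\lambda k$.*

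*Proof.* Assign unnormalized edge weights $w_e$ as follows:

- $1/4$ to crossing edges, and to edges within $S_z$ that change the level;
- $1/(4D)$ to the remaining edges within level $0$ of $S_z$;
- $1/(4k)$ to the edges within level $H$ of $S_z$;
- $\omega_z(x)/4$ to one edge from each $x\notin S_z$ to a neighbour closer to $S_z$, called its parent.

All other edges get weight zero. At a state $x\in S_z$, the first three types total at most $3\omega_z(x)/4$. At any state $x$, the edges to its children total at most $\omega_z(x)/4$, by the bound on $\eta$ and because $\omega_z\ge1$ on $S_z$. Hence $w/\Omega$ is feasible.

Given $f$, subtract a constant so that $\sum_af(a,H)=0$, and put $\Gamma=\sum_ew_e(\nabla_ef)^2$. It suffices to prove $\sum_x\omega_z(x)f(x)^2\lesssim\lambda k\Gamma$, where $\lesssim$ hides constants depending only on $r$.

Let $J$ be the adjacency matrix of the Johnson graph on $\mathcal A$, in which two sets are adjacent if they share $k-1$ elements. Its eigenvalues are $(k-i)(K-k-i)-i$ for $0\le i\le k$, with $i=0$ corresponding only to the constants (Brouwer et al., 1989, Section 9.1). Thus $kI+J$ has eigenvalues at most $(k-1)D$ on mean-zero vectors. Let $\xi=f(\cdot,H)$, and let $\bar\xi_b$ be its mean over $a\supset b$. Then

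$$
\sum_{b\subset a}(\xi(a)-\bar\xi_b)^2=k\|\xi\|^2-\frac1D\langle\xi,(kI+J)\xi\rangle\ge\|\xi\|^2.
$$

Replacing $\bar\xi_b$ by $f(b,H)$ can only increase the left side, so

$$
\sum_af(a,H)^2\le4k\Gamma. \tag{12}
$$

We propagate this bound with two elementary estimates.

*Paths.* Take edge-disjoint paths, each with at most $H$ edges, all of weight $1/4$. By Cauchy–Schwarz,

$$
\sum f(\text{end})^2\le2\sum f(\text{start})^2+8H\Gamma. \tag{13}
$$

*Averages.* Suppose that each $b\in\mathcal B'\subseteq\mathcal B$ lies in at least $D/2$ members of $\mathcal A'\subseteq\mathcal A$. For $j\in\{0,H\}$, average the inequality $f(b,j)^2\le2f(a,j)^2+2(f(a,j)-f(b,j))^2$ over these members and sum over $b$. This gives

$$
\sum_{b\in\mathcal B'}f(b,j)^2\le\frac{4k}D\sum_{a\in\mathcal A'}f(a,j)^2+
\begin{cases}16\,\Gamma,&j=0,\\ 16k\Gamma/D,&j=H.\end{cases} \tag{14}
$$

We now bound the remaining parts of $S_z$ in order.

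1. By (12) and (14), $\frac Dk\sum_bf(b,H)^2\lesssim k\Gamma$.
2. By (12) and (13), going down the columns, $\sum_{a\not\ni z}f(a,j)^2\lesssim k\Gamma$ for every $j$.
3. Each $b\not\ni z$ lies in $D-1$ sets $a\not\ni z$. By step 2, (14) and $D\ge k^2$, we get $\sum_{b\not\ni z}f(b,0)^2\lesssim\Gamma$.
4. For $a\ni z$, take the path from $(a\setminus\{z\},0)$ through its crossing edge and up the column of $a$. These paths are vertex-disjoint. By step 3 and (13), $\sum_{a\ni z}f(a,j)^2\lesssim\Gamma$ for every $j\le H-2$.
5. By step 4 and (14), $\sum_{b\ni z}f(b,0)^2\lesssim\Gamma$.

Multiplying by the weights in the table gives $\Sigma_0:=\sum_{x\in S_z}\omega_z(x)f(x)^2\lesssim\lambda k\Gamma$.

For $i\ge1$, let $\Sigma_i$ be the corresponding sum over states at distance $i$ from $S_z$. Let $\Gamma_i$ be the contribution to $\Gamma$ of the edges from these states to their parents. Comparing each state with its parent gives

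$$
\Sigma_i\le2|\mathcal X|\eta\,\Sigma_{i-1}+8\Gamma_i\le\tfrac12\Sigma_{i-1}+8\Gamma_i.
$$

Therefore $\sum_{i\ge1}\Sigma_i\le\Sigma_0+16\Gamma$, which completes the proof. ∎

**Lemma 4.** *For every $b$, the restriction of $\pi_z$ to the ball of radius $r$ around $(b,0)$ does not depend on $z$. For every $z$,*

$$
\frac{k^2}{(H+5)K}\le\pi_z(U_z)\le\frac12. \tag{15}
$$

*Moreover, for every range-$r$ sampler there is a $z$ such that $P=P^{\pi_z}$ satisfies*

$$
\frac{F_P(U_z)}{\pi_z(U_z)}\le\frac4{\lambda kK}. \tag{16}
$$

*Proof.* For a state in this ball, every nearest point of $S_z$ is within $2r$ moves of $(b,0)$. Such a point lies at level at most $2r=H-3$, where neither $S_z$ nor its weights depend on $z$. Since $\Omega$ does not depend on $z$ either, the first claim follows.

There are $k|\mathcal A|/K$ traps, with total weight $\lambda k^2|\mathcal A|/K\le\lambda|\mathcal A|/2$. Summing all weights gives $\Omega\le(H+5)\lambda|\mathcal A|$, which proves the lower bound in (15). For the upper bound, the traps weigh less than level $H$, which is disjoint from $U_z$. The other states of $U_z$ form a fraction at most $k/K\le1/2$ of each of the uniformly weighted levels $0,\dots,H-3$.

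By the first claim, the proposal $Q((b,0),\cdot)$ is the same for all $z$. Hence

$$
\sum_{z=1}^K\ \sum_{b\not\ni z}Q\big((b,0),(b\cup\{z\},0)\big)\le|\mathcal B|,
$$

and for some $z$ the inner sum is at most $|\mathcal B|/K$. The chain can enter $U_z$ only through a crossing edge or from outside $S_z$. Therefore

$$
\Omega F_P(U_z)=\Omega F_P(U_z^c)\le\frac{|\mathcal B|}K+1\le\frac{2|\mathcal B|}K\le\frac{4k|\mathcal A|}{K^2}.
$$

Dividing by the total weight of the traps gives (16). ∎

*Proof of Theorem 3.* Take $\eta>0$, so that the targets are strictly positive. Once the parameters are fixed, choose $z$ as in Lemma 4 and write $\pi=\pi_z$, $U=U_z$ and $P=P^\pi$.

(a) Choose $K$ so that $K+H$ equals $n$ for the hypercube and $\lfloor n/2\rfloor$ for permutations. Put

$$
k=\left\lfloor\min\{\tau/B_r,\ \sqrt{K/2}\}\right\rfloor,\qquad\lambda=\frac\tau{B_rk}\ge1.
$$

For $C_r$ large enough, $k\ge2$ and $K\ge n/4$. Lemma 3 gives $\tau_\pi\le\tau$. By (7), (15), (16) and $kK\ge16$,

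$$
V(P)\ge\pi(U)\left(\frac{\lambda kK}8-1\right)\ge\frac{\lambda k^3}{16(H+5)}=\frac{\tau k^2}{16(H+5)B_r}\ge c_r\,\tau\min\{\tau^2,n\}.
$$

(b) Put $\lambda=1$, $k=\lfloor\tau/B_r\rfloor$ and $K=\max\{2k^2,\lceil16t/k\rceil\}$. Again $\tau_\pi\le\tau$. Let $\pi_U=\pi(\cdot\mid U)$. A union bound for the stationary chain and (16) give

$$
\pi_UP^t(U^c)\le\frac{tF_P(U)}{\pi(U)}\le\frac14,
$$

so $\pi_UP^t(U)-\pi(U)\ge1/4$.

Let $\alpha=\min\{1,(M-1)\pi(U)\}$ and $\mu=(1-\alpha)\pi+\alpha\pi_U$. Then $\mu$ is $M$-warm and $\|\mu P^t-\pi\|_{TV}\ge\alpha/4$. By (15),

$$
\pi(U)\ge\frac1{H+5}\min\left\{\frac12,\ \frac{k^3}{32t}\right\}.
$$

Since $M-1\ge M/2$, the claim follows. ∎

### A.5 Proof of Theorem 4

For real $t\ge2$, let $m=\lceil t\rceil$, so that $1\le m/t\le3/2$ and $1/2\le(m-1)/t\le1$. On $\{0,1\}^{m+1}$, with coordinates $x_0,\dots,x_m$, take

$$
\pi(x)\propto t^{-\ell(x)},\qquad\ell(x)=x_1+\dots+x_m.
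$$

*The optimal relaxation time is bounded.* Define the parent of $x\ne0$ by switching off its non-zero coordinate of largest index. The children of any $x$ have total probability at most $(1+m/t)\pi(x)\le\frac52\pi(x)$. Its descendants, including $x$ itself, have total probability at most $2(1+1/t)^m\pi(x)<9\pi(x)$. Put weight $\pi(x)/4$ on the edge from each $x\ne0$ to its parent. These weights are feasible; let $P$ be the corresponding kernel.

If $0\notin A$, every point of $A$ descends from a point of $A$ whose parent is outside $A$. So $F_P(A)\ge\pi(A)/36$. Passing to complements when $0\in A$, the conductance $\Phi=\min_{0<\pi(A)\le1/2}F_P(A)/\pi(A)$ is at least $1/36$. Cheeger's inequality $\operatorname{Gap}(P)\ge\Phi^2/2$ (Levin and Peres, 2017, Chapter 13) gives $\tau_\pi\le2592$.

*Bounded variance forces $\kappa(g)<\infty$.* Normalize $g(1)=1$, and put $u=g(t)$ and $v=t\,g(1/t)$. The normalizing constant of $Q_g(x,\cdot)$ is

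$$
1+\ell(x)u+(m-\ell(x))v/t\ \ge\ u\wedge v.
$$

We bound three flows by proposal probabilities, using the states with $\ell=1$ for the first two:

$$
F_{P_g}(\ell=0)\le\frac u{1+v/2},\qquad F_{P_g}(\ell\le1)\le\frac v{1+u},\qquad F_{P_g}(x_0=0)\le\frac1{u\wedge v}.
$$

Since $\pi(\ell=0)\ge e^{-3/2}$ and $\pi(\ell=2)\ge e^{-3/2}/4$, these three sets and their complements have probabilities bounded away from zero, uniformly in $t$.

Suppose that $V(P_g)$ is bounded over $t\ge2$. By (7), the three right-hand sides are then bounded below by some $c>0$. This gives

$$
u,v\ge c,\qquad v\le2u/c,\qquad u\le v/c,\qquad u\wedge v\le1/c.
$$

So $u$ and $v$ are bounded away from $0$ and $\infty$. These are the values of $g(s)/(1\wedge s)$ at $s=t$ and $s=1/t$. On $[1/2,2]$ the same conclusion follows from continuity and positivity. Hence $\kappa(g)<\infty$. ∎

### A.6 Proof of Theorem 5

In parts (a) and (b), write $\tau=\tau_\pi$.

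(a) We have $\pi(x)R_B(x,y)\ge m_e/2\ge w_e^*/2$. By (6), the process has spectral gap at least $1/(2\tau)$. Summing (6) over the coordinate functions gives $\sum_ip_i(1-p_i)\le\tau/2$, so (9) gives $\mathbb E_\pi[Z]\le\mathbb E_\pi[W]\le2\tau$. Substituting both bounds in (5) proves the claim.

(b) By the spectral gap bound, the total variation distance at time $s=2\tau L$ is at most $\frac12\sqrt M\,e^{-L}\le\varepsilon$.

To count jumps, let $o$ have the more probable value in each coordinate, and let $d$ be the Hamming distance from $o$. Then $\mathbb E_\pi[d]=\sum_ip_i\wedge(1-p_i)\le\tau$.

We control the tail of $d$ by the iteration of Aida and Stroock (1994). Let $\varphi(\theta)=\mathbb E_\pi[e^{\theta(d-\mathbb E_\pi d)}]$. Apply (6) to $e^{\theta(d-\mathbb E_\pi d)/2}$, using feasibility and the inequality $(e^a-e^b)^2\le(a-b)^2(e^{2a}\vee e^{2b})$. This gives

$$
\varphi(\theta)-\varphi(\theta/2)^2\le\frac{\tau\theta^2}4\,\varphi(\theta).
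$$

Iterating, and noting that $\varphi(\theta/2^j)^{2^j}\to1$, we obtain

$$
\log\varphi(\tau^{-1/2})\le-\sum_{j\ge0}2^j\log(1-4^{-j-1})\le\frac23.
$$

The law of the process $Y_u$ remains $M$-warm at all times $u$. By Jensen's inequality,

$$
\mathbb E[d(Y_u)]\le\tau+\sqrt\tau\,(1+\log M)\le\tau+\sqrt\tau\,L.
$$

Each rate is at most one, so jumps that decrease $d$ occur at total rate at most $d(Y_u)$. Up to time $s$, the jumps that increase $d$ outnumber them by at most $d(Y_s)$. The expected total number of jumps is therefore at most $(2s+1)(\tau+\sqrt\tau L)$, as claimed.

(c) Use the targets of Section A.4 with $\eta=0$, $\lambda=1$, $k=\lfloor\tau/B_r\rfloor$ and $K=2k^2$. Lemma 3 gives $\tau_{\pi_z}\le\tau$. By Lemma 4, the rates out of $(b,0)$ do not depend on $z$. Since the support is now $S_z$, only crossing edges contribute to the Dirichlet form of $\mathbb 1_{U_z}$. Hence

$$
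\sum_{z=1}^K\mathcal E_{R^{\pi_z}}(\mathbb 1_{U_z})\le\frac1\Omega\sum_bZ(b,0).
$$

For every $z$, the right side is at most $\mathbb E_{\pi_z}[Z]$. So some $z$ satisfies $\mathcal E_{R^{\pi_z}}(\mathbb 1_{U_z})\le\mathbb E_{\pi_z}[Z]/K$. Taking $f=h=\mathbb 1_{U_z}$ in (5) and using (15), we conclude that

$$
\operatorname{var}^J_{\pi_z}(\mathbb 1_{U_z},R^{\pi_z})\ge\frac{K\,\pi_z(U_z)^2}2\ge\frac{k^2}{4(H+5)^2}\ge c_r\tau^2.
$$

∎
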